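# When Foresight Replaces Strength: Clairvoyant Label Attacks on High-Dimensional Online Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments on online label poisoning suggest that knowing the future data stream gives an attacker little advantage. We prove that this advantage can be unbounded. We study one-sample SGD on two-layer sigmoidal networks of fixed width and fixed read-out, with Gaussian inputs of dimension $D\to\infty$. Training starts at a linearly stable steady state, to which we attach an explicit growth rate $\lambda$. An online attack of small strength $\varepsilon$ always changes the generalization error by $O(\varepsilon)$. If $\lambda<0$, the same holds for all clairvoyant attacks. If $\lambda>0$ and the steady state is nondegenerate, a white-box attack of arbitrarily small strength raises the time average of any smooth objective with nonzero gradient by a constant independent of $\varepsilon$. The attack uses polynomially many exact arithmetic operations and reads $O(D\log(1/\varepsilon))$ samples ahead, which is the optimal order. Both phases occur for the erf perceptron. Finally, we give a specially designed perceptron with noisy labels that resists weak online attacks, but whose predictions an inefficient clairvoyant attack inverts by changing only the first $D$ labels, each by $O(e^{-D})$.

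## 1 Introduction

A model that is trained on a stream can be steered by whoever controls its labels. Margiotta, Goldt and Sanguinetti [1] studied this threat in the teacher-student setup. They asked how strong an attack must be to reach its goal, and how different strategies compare. They found that substantial damage requires substantial attack strength. They also observed that a greedy attacker, who sees only the current batch, does nearly as well as a *clairvoyant* one, who sees the entire stream.

It matters how general these findings are. If they always held, one could assess a learner by testing it against online attacks alone. Those attacks preserve the independence between the weights and the next input, on which the order-parameter theory of online learning rests. A clairvoyant attack breaks this independence. It is also a possible threat whenever the data and their order are fixed before training.

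We show that both findings can fail, and we identify the quantity responsible. At a steady state the generalization error is constant, but the weights keep moving, and their motion may amplify small perturbations. An online attacker cannot use this amplification, because its direction depends on samples that have not yet arrived. An attacker who has read those samples can choose a tiny perturbation that later grows into a harmful one. The main difficulty is to do this repeatedly, with many perturbations growing at once, while keeping every estimate independent of how small they were at the start.

**Main contributions.** All results concern the high-dimensional model of Sec. 2.

- We prove that online attacks cause damage at most proportional to their strength near any stable steady state [RESULT 1]. When $\lambda<0$, this holds simultaneously for all clairvoyant attacks [RESULT 2].
- When $\lambda>0$ and the steady state is nondegenerate, we construct a polynomial-time attack whose damage does not vanish with its strength. Its lookahead is optimal up to a constant factor [RESULT 3].
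- We show that both phases occur in the erf perceptron of [1]. With weak label noise, the phase changes while the clean steady-state error remains analytic in the learning rate [RESULT 4].
- For one specially designed student, we show that exponentially weak attacks can take the accuracy from nearly one to nearly zero [RESULT 5].

### 1.1 Further related work

Wang and Chaudhuri [2] designed gradient-based attacks on a stream known in advance. Zhang, Zhu and Lessard [3] formulated online poisoning as optimal control and used the clairvoyant attacker as a benchmark. Pang et al. [4] built attacks that prepare a model for a later trigger batch. Lu, Kamath and Yu [5] derived budget thresholds for making a target a stationary point of the poisoned loss. Our attacks create no such stationary point. Classical stability bounds for SGD [6] rely on convexity or on decaying steps to avoid exponential growth in time.

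The order-parameter equations are due to Biehl and Schwarze [7] and Saad and Solla [8], with a rigorous derivation in [9]. Our $\lambda$ is a mean-square growth rate of the type used by Wu, Ma and E [10]. Chemnitz and Engel [11] use a Lyapunov exponent to decide which global minima SGD can reach. Sensitivity of training trajectories has been measured in [12, 13]. We claim no novelty for the existence of chaos in SGD. Our subject is what an attacker can do with it.

Steering a deterministic chaotic system with small controls goes back to Ott, Grebogi and Yorke [14] and Shinbrot et al. [15]. There the state determines the future, so online and clairvoyant controllers coincide. For random systems, Crauel [16] linked invariant measures that depend on future noise to the signs of Lyapunov exponents. The use of negative moments of the distance between two trajectories in Appendix E follows an idea of Baxendale and Stroock [17].

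## 2 Problem setup

### 2.1 Teacher, student and target

The inputs $x_\mu\sim\mathcal N(0,I_D)$ are independent. Teacher and target depend on $u_\mu=\Theta^{\mathrm T}x_\mu$, where $\Theta\in\mathbb R^{D\times M}$ has orthonormal columns. Clean and target labels are

$$y_\mu=\phi^{\mathrm t}(u_\mu)+\xi_\mu,\qquad y^*_\mu=\phi^*(u_\mu).$$

The noise $\xi_\mu$ is i.i.d., independent of the inputs, centered and bounded. It may be zero. The student has trainable weights $W\in\mathbb R^{D\times K}$ and output

$$\phi(h)=\sum_{k=1}^K v_k\,g(h_k),\qquad h=W^{\mathrm T}x,$$

with fixed $v_k\neq0$. We assume that $g,\phi^{\mathrm t},\phi^*$ are bounded with bounded derivatives of every order, that $g'>0$, that $\phi^{\mathrm t}$ is not constant, and that $\phi^*\ne\phi^{\mathrm t}$. The factor $1/\sqrt D$ of [1] is absorbed into the weights.

### 2.2 The attack

As in [1], the action $a_\mu$ replaces the label by $y_\mu+a_\mu(y^*_\mu-y_\mu)$. An attack has **strength** $\varepsilon$ if the mean of $a_\mu^2$ over any $D$ consecutive steps is at most $\varepsilon^2$. The attacks we construct obey the stronger bound $|a_\mu|\le\varepsilon$.

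An attack has **lookahead** $n$ if $a_\mu$ depends only on the samples up to step $\mu+n$ and on private randomness. **Online** attacks, including the greedy and reinforcement learning attacks of [1], have lookahead zero. **Clairvoyant** attacks are unrestricted. The attacker knows the teacher, the learning rule and the initial weights. All arithmetic is exact.

### 2.3 SGD dynamics and the steady state

SGD on the squared loss, with one sample per step, reads

$$W_{\mu+1}=W_\mu+\tfrac1D\,x_\mu\big[F_\mu(h_\mu)+a_\mu G_\mu(h_\mu)\big]^{\mathrm T},\tag{1}$$

$$F_\mu(h)=\eta\,(y_\mu-\phi(h))\nabla\phi(h),\qquad G_\mu(h)=\eta\,(y^*_\mu-y_\mu)\nabla\phi(h).$$

The order parameters are $\Omega=(R,Q)=(W^{\mathrm T}\Theta,W^{\mathrm T}W)$. On clean data they follow, in the time $t=\mu/D$,

$$\dot\Omega=f(\Omega)=\mathbb E\big[(Fu^{\mathrm T},\;Fh^{\mathrm T}+hF^{\mathrm T}+FF^{\mathrm T})\big].\tag{2}$$

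Gaussian integration by parts shows that $f$ is smooth on $\{Q\succeq RR^{\mathrm T}\}$, up to the boundary.

A **stable steady state** is a zero $\Omega_\infty$ of $f$ at which all eigenvalues of the Jacobian $H$ have negative real part. It is **nondegenerate** if $Q-RR^{\mathrm T}\succ0$. In Sec. 3 we fix a stable steady state and start from deterministic weights with $\Omega(W_0)\to\Omega_\infty$.

We let $D\to\infty$ with the model and $\eta$ fixed, and follow $N$ steps, with $N$ at most polynomial in $D$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $D$. We write $|\cdot|$ for the Frobenius norm.

### 2.4 The growth rate

The Jacobian of $F_\mu$ is the symmetric matrix

$$A_\mu(h)=\eta\big[(y_\mu-\phi)\nabla^2\phi-\nabla\phi\nabla\phi^{\mathrm T}\big].$$

Averaging at $\Omega_\infty$ defines a self-adjoint operator on $K\times K$ matrices, and with it the growth rate:

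$$\mathcal LS=\mathbb E[AS+SA+ASA],\qquad 2\lambda=\text{largest eigenvalue of }\mathcal L.\tag{3}$$

For a perceptron, $2\lambda=2\,\mathbb EA+\mathbb EA^2$. We call the steady state **ordered** if $\lambda<0$ and **chaotic** if $\lambda>0$.

## 3 Theoretical analysis

### 3.1 Bounded lookahead: proportional damage

Whatever the sign of $\lambda$, a weak attack must look far ahead to have a visible effect.

**[RESULT 1]** *There is a constant $C$ with the following property. Fix $\ell\ge0$ and $\varepsilon>0$ with $e^{C(1+\ell)}\varepsilon\le1$. Under any attack of strength $\varepsilon$ and lookahead $\ell D$, w.o.p.*

$$\max_{\mu\le N}|\Omega_\mu-\Omega_\infty|\le e^{C(1+\ell)}\varepsilon .$$

In particular, online attacks change the generalization error by $O(\varepsilon)$. The proof is in Appendix A.

### 3.2 Ordered phase: robustness to clairvoyant attacks

**[RESULT 2]** *If $\lambda<0$, there is a constant $C$ such that w.o.p., simultaneously for all $\varepsilon\le1/C$ and all action sequences of strength $\varepsilon$,*

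$$\max_{\mu\le N}|W_\mu-W_\mu^{\mathrm{clean}}|\le C\varepsilon .$$

This requires more than the decay of a typical perturbation. A clairvoyant attacker can align the perturbation with a few future inputs, on which the student then responds nonlinearly however small $\varepsilon$ is. Appendix B shows that there are too few such choices to overcome the contraction.

### 3.3 Chaotic phase: constant damage at vanishing strength

Let $\mathcal E(\Omega)$ be a smooth objective that the attacker wants to increase. Our main result is the following.

**[RESULT 3]** *Suppose that $\Omega_\infty$ is nondegenerate, $\lambda>0$ and $\nabla\mathcal E(\Omega_\infty)\ne0$. There are constants $c,C>0$ such that, for every $\varepsilon\in(0,1/2]$, some attack with $|a_\mu|\le\varepsilon$ and lookahead $CD\log(1/\varepsilon)$ achieves w.o.p.*

$$\frac1N\sum_{\mu<N}\mathcal E(\Omega_\mu)\ \ge\ \mathcal E(\Omega_\infty)+c,$$

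*provided $N/D\to\infty$. Per step, the attack uses a number of arithmetic operations and model evaluations that is polynomial in $D$ and $\log(1/\varepsilon)$.*

The constant $c$ does not depend on $\varepsilon$. By Result 1, constant damage requires a lookahead of order $D\log(1/\varepsilon)$ as $\varepsilon\to0$, so the lookahead has the optimal order.

Two natural objectives are the generalization error $\mathbb E(\phi-\phi^{\mathrm t})^2$ and the closeness to the target, $-\mathbb E(\phi-\phi^*)^2$. For $K\ge2$ their gradients never vanish, since their derivatives in $Q_{12}$ are $\pm2v_1v_2\mathbb E[g'(h_1)g'(h_2)]$. For a perceptron with $\phi^{\mathrm t}=-\phi^*=g$, the derivative in $R$ never vanishes. Under the hypotheses of Result 3, the attacker therefore keeps a fixed gain however large the cost of actions in [1] is made.

**The attack.** Divide the stream into blocks of order $D$ samples. Changing labels $O(\log(1/\varepsilon))$ blocks before block $n$ can displace the weights at the start of block $n$ within a subspace of dimension proportional to $D$. The attacker reads the first inputs of block $n$ and picks the displacement that makes them most harmful.

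These inputs are independent of the earlier ones. Seen from the earlier blocks, the displacement is therefore centered Gaussian noise that shrinks geometrically into the past. A displacement of size $\Delta$ gains order $\Delta$ in block $n$ and disturbs earlier gains only at order $\Delta^2$. Appendix C gives the algorithm and the proof.

## 4 Results for specific students

### 4.1 The erf perceptron

Take $K=M=1$ and $\phi=\phi^{\mathrm t}=-\phi^*=g_0$, where $g_0(h)=\mathrm{erf}(h/\sqrt2)$. Let $\eta_c=\pi\sqrt{5/3}$ and $\eta_d=\pi/\arcsin(1/3)$. These learning rates, and the imperfect fixed points between them, were found in [7].

**[RESULT 4]**

*(a) Without label noise and for $\eta<\eta_c$, the teacher is a stable steady state with $\lambda<0$.*

*(b) Without label noise, every other zero of $f$ is nondegenerate and has $\lambda>0$. Such a zero exists for every $\eta\in(\eta_c,\eta_d)$. There is $\eta_1>\eta_c$ such that a stable one exists for every $\eta\in(\eta_c,\eta_1]$.*

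*(c) For every sufficiently small positive noise variance, there is a branch of stable nondegenerate steady states, analytic in $\eta$, along which $\lambda$ changes sign.*

Thus Result 2 applies below $\eta_c$, and Result 3 applies immediately above it. The perceptron experiments of [1] use $\eta=0.2$, well inside the ordered phase. Part (c) shows that the steady-state error on clean data need not signal the loss of robustness. The proof is in Appendix D.

### 4.2 Complete inversion of a classifier

Result 3 does not say how large the damage can be. In the following example it is total. Add a ripple to the activation:

$$g_\omega(h)=\int_0^h g_0'(s)\big(1+\tfrac12\cos\omega s\big)\,ds .$$

This function is odd, increasing, and uniformly within $O(1/\omega)$ of $g_0$. Take $K=M=1$ and $\phi=\phi^{\mathrm t}=-\phi^*=g_\omega$. Let $w^{\mathrm t}$ be the unit teacher vector, let $\xi_\mu=\pm16$ with equal probabilities, and start at $w_0=w^{\mathrm t}$.

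**[RESULT 5]** *For every $\delta\in(0,1/2)$ there are $\eta,\omega,\varepsilon_0>0$ such that the following holds for every polynomial horizon $N\ge D^3$.*

*(a) Under any online attack with $|a_\mu|\le\varepsilon_0$, w.o.p. $|w_\mu-w^{\mathrm t}|\le\delta$ for all $\mu\le N$.*

*(b) There is a randomized clairvoyant attack with $|a_\mu|\le e^{-D}$ for $\mu<D$, and $a_\mu=0$ afterwards, such that w.o.p. $|w_\mu+w^{\mathrm t}|\le\delta$ for all $D^3\le\mu\le N$.*

The student's sign agrees with the teacher's with probability at least $1-\delta$ in (a), and at most $\delta$ in (b). In (b), the student remains wrong while training on unaltered data. This attack is not efficient and relies on labels of very high precision. The proof is in Appendix E.

## 5 Conclusions

Robustness to online poisoning does not imply robustness to an attacker who knows the stream. At a stable nondegenerate steady state with $\lambda\ne0$, arbitrarily weak clairvoyant attacks cause constant damage exactly when $\lambda>0$. This criterion can be evaluated from the clean steady state.

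We have not treated $\lambda=0$, degenerate chaotic steady states, trained read-out weights or mini-batches. The constant in Result 3 is not optimized and may be small. Its best value is open, as is the existence of an efficient attack that achieves the inversion of Result 5. Both attacks simulate training exactly, which suggests private randomness in the learner as a defense to study.

## A Basic estimates and bounded lookahead

For a sequence on a set of steps $I$, write $\|b\|_I^2=D^{-1}\sum_{\mu\in I}|b_\mu|^2$. We omit $I$ when it is clear, and ignore integer rounding of window lengths. Let $L\ge1$ bound $F_\mu$, $G_\mu$ and their first two derivatives. All probability estimates are for large $D$ and are uniform along the stream, so we may intersect polynomially many of them.

We repeatedly use the linear recursion

$$V_{\mu+1}=V_\mu+\tfrac1D\,x_\mu(B_\mu\zeta_\mu+b_\mu)^{\mathrm T},\qquad\zeta_\mu=V_\mu^{\mathrm T}x_\mu.\tag{4}$$

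The difference of two solutions of (1) solves (4). In that case $B_\mu$ is the average of $A_\mu$ over the segment between their pre-activations, and $b_\mu$ is the difference of their terms $a_\mu G_\mu$.

The first lemma is a version of the standard ODE limit [9].

**Lemma 1.** *Let $Z_\mu$ have a fixed number of columns and satisfy $Z_{\mu+1}=Z_\mu+D^{-1}x_\mu\Phi(Z_\mu^{\mathrm T}x_\mu,\xi_\mu)^{\mathrm T}$, where $\Phi$ has linear growth and polynomially bounded derivatives. Let $Z_0$ be bounded and independent of the samples. Let $\Sigma(t)$ solve*

$$\dot\Sigma=\mathbb E_{z\sim\mathcal N(0,\Sigma),\,\xi}[z\Phi^{\mathrm T}+\Phi z^{\mathrm T}+\Phi\Phi^{\mathrm T}],\qquad\Sigma(0)=Z_0^{\mathrm T}Z_0 .$$

*For all $T,\tau>0$ there are $c,p>0$ such that*

$$\mathbb P\Big(\max_{\mu\le TD}|Z_\mu^{\mathrm T}Z_\mu-\Sigma(\mu/D)|>\tau\Big)\le e^{-cD}.$$

*This remains true if, on a fixed set of at most $pD$ steps, $\Phi$ is replaced by other fixed maps with the same growth bound.*

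*Proof.* Stop when the deviation exceeds one. The increment of $Z^{\mathrm T}Z$ is

$$D^{-1}(z\Phi^{\mathrm T}+\Phi z^{\mathrm T}+\Phi\Phi^{\mathrm T})+D^{-1}(|x|^2/D-1)\Phi\Phi^{\mathrm T}.$$

Before stopping, $|z|^2$ and $|\Phi|^2$ are conditionally sub-exponential. Apply the martingale Bernstein inequality and the $\chi^2$ tail bound. Except with exponentially small probability, the martingale part of the first term and the sum of the second stay below any prescribed constant. Exceptional steps change the total drift by $O(p)$. The drift is locally Lipschitz, so Grönwall's inequality concludes. ∎

For a window of consecutive steps, let $X$ have rows $x_\mu^{\mathrm T}$, and let $\Gamma$ be the strictly lower triangular part of $XX^{\mathrm T}/D$.

**Lemma 2.** *(a) For $\vartheta\in(0,1/4]$ and all sufficiently small $\kappa$, w.o.p. every window of at most $\kappa D$ steps has $\|\Gamma\|_{\rm op}\le\vartheta$ and $\|XX^{\mathrm T}/D-I\|_{\rm op}\le3\vartheta$.*

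*(b) W.o.p., every solution of (4) with $|B_\mu|\le2L$, on every interval of at most $TD$ steps, satisfies*

$$\max_\mu|V_\mu|+\|\zeta\|\le e^{C(1+T)}\big(|V_{\rm start}|+\|b\|\big).$$

*Here $B$, $b$ and $V_{\rm start}$ may depend on the whole stream.*

*Proof.* For unit vectors $p,q$, we have $p^{\mathrm T}\Gamma q=D^{-1}\sum_\mu p_\mu x_\mu\cdot s_\mu$ with $s_\mu=\sum_{\nu<\mu}q_\nu x_\nu$. By Lévy's inequality, $\max|s_\mu|\le2\sqrt D$ except with probability $2e^{-D/2}$. The sum stopped when this fails is sub-Gaussian with variance proxy $4/D$. Its modulus exceeds $\vartheta/2$ with probability at most $2e^{-\vartheta^2D/32}$. A union bound over two $1/4$-nets of size $9^{\kappa D}$ bounds $\Gamma$. Since $|x_\mu|^2/D\to1$, (a) follows.

Put $c_\mu=B_\mu\zeta_\mu+b_\mu$. On a window,

$$\zeta=XV_{\rm start}+\Gamma c,\qquad V_{\rm end}-V_{\rm start}=D^{-1}X^{\mathrm T}c.\tag{5}$$

By (a), $\|XV\|\le2|V|$ and $\frac12\|c\|\le|D^{-1}X^{\mathrm T}c|\le2\|c\|$. Taking $\vartheta=1/(4L)$ proves (b) on one window. Iterating over windows proves it in general. ∎

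**Proof of Result 1.** By stability, for any large integer $T$ the flow of (2) halves small distances to $\Omega_\infty$ in time $T$. In between, it increases them by at most a constant factor.

Put $\mu_n=nTD$. Let $\tilde W$ follow the attacked trajectory until step $\max(0,\mu_n-\ell D)$ and use clean labels afterwards. Then $\tilde W_{\mu_n}$ is independent of the samples from $\mu_n$ on, so Lemma 1 applies to it. By Lemma 2, $|W-\tilde W|\le e^{C'(1+\ell)}\varepsilon$ up to step $\mu_{n+1}$. Hence $d_n=|\Omega_{\mu_n}-\Omega_\infty|$ satisfies

$$d_{n+1}\le d_n/2+e^{C''(1+\ell)}\varepsilon$$

as long as both terms are small. Induction gives the result for $C$ large enough. ∎

## B Linearized dynamics and the ordered phase

### B.1 Growth of a typical perturbation

Let $V$ solve (4) along a clean run, with $B_\mu=A_\mu(h_\mu)$ and $b=0$. Lemma 1, applied to $Z=(\Theta,W,V)$, gives an ODE for $S=V^{\mathrm T}V$ and $\Xi=(\Xi_u,\Xi_h)=(V^{\mathrm T}\Theta,V^{\mathrm T}W)$. We write $V\perp W$ when $\Xi=0$; this includes orthogonality to $\Theta$. Below, the *chaotic case* means that $\lambda>0$ and $\Omega_\infty$ is nondegenerate.

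**Lemma 3.** *At $\Omega=\Omega_\infty$, the ODE satisfies $\operatorname{tr}S(t)\le Ce^{2\Lambda t}\operatorname{tr}S(0)$, with $\Lambda<0$ if $\lambda<0$, and with $\lambda<\Lambda<2\lambda$ in the chaotic case. In the chaotic case, $\Xi(0)=0$ implies $S(t)\succeq ce^{2\lambda t}\operatorname{tr}S(0)\,I$ for all large $t$.*

*Proof.* We have $\dot\Xi_u=\mathbb E[A\zeta u^{\mathrm T}]$ and $\dot\Xi_h=\mathbb E[A\zeta h^{\mathrm T}+\zeta F^{\mathrm T}+A\zeta F^{\mathrm T}]$. Integrating by parts in $\zeta$ expresses $\dot\Xi$ as a linear function of $\Xi$.

Differentiating (2) along $W+sV$ shows that $(\Xi_u,\Xi_h+\Xi_h^{\mathrm T})$ evolves by $H$. On a pair $(0,Y)$ with $Y$ antisymmetric, the terms containing second derivatives of $F$ vanish by symmetry, and the linear function equals $(0,\mathcal LY)$. Its spectrum therefore consists of that of $H$ and that of $\mathcal L$ on antisymmetric matrices.

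Two integrations by parts give

$$\dot S=\mathcal LS+(\text{a quadratic form in }\Xi).$$

So the upper bound holds for any $\Lambda$ that exceeds $\lambda$, the real parts of the eigenvalues of $H$, and the eigenvalues of $\mathcal L$ on antisymmetric matrices. The last are at most $2\lambda$. This settles $\lambda<0$.

In the chaotic case, it suffices to show that $2\lambda$ is a simple eigenvalue of $\mathcal L$ with eigenmatrix $\Pi\succ0$. Then the antisymmetric eigenvalues are strictly smaller. Moreover, $\Xi(0)=0$ gives $e^{-2\lambda t}S(t)\to\langle\Pi,S(0)\rangle\Pi$ when $|\Pi|=1$.

First, no nonzero proper subspace of $\mathbb C^K$ is invariant under almost every $A$. Since $(h,u)$ has full support and $\phi^{\mathrm t}$ is not constant, such a subspace would be invariant under all $\nabla^2\phi(h)$ and $\nabla\phi\nabla\phi^{\mathrm T}$. Some $\nabla^2\phi(h)$ is diagonal with distinct entries, so it would be a coordinate subspace. This is impossible because $\nabla\phi\nabla\phi^{\mathrm T}$ has no zero entry.

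Now view $\mathcal L$ on Hermitian matrices, where it has the same spectrum. If $Y\succeq0$ is an eigenmatrix and $Yz=0$, then $0=z^*(\mathcal LY)z=\mathbb E[(Az)^*Y(Az)]$. Thus $\ker Y$ is invariant, and $Y\succ0$.

Finally, split a top eigenmatrix into positive and negative parts, $Y=Y_+-Y_-$. Replacing it by $Y_++Y_-$ preserves the norm and adds $4\mathbb E\operatorname{tr}(Y_+AY_-A)\ge0$ to the quadratic form. So each of $Y_\pm$ is zero or a top eigenmatrix, and $Y$ is definite. The top eigenspace thus has no nonzero traceless element and is one-dimensional. It is closed under conjugation, so $\Pi$ is real. ∎

### B.2 Estimates that hold for all nearby trajectories

A *block* consists of $TD$ steps. Run the student on clean labels through a block of fresh samples, starting from $\hat W$. Write $A_\mu=A_\mu(h_\mu)$ along this *reference run*. Call $B$ **admissible** if $|B_\mu|\le L$ and $\|B-A\|\le r$. It may depend on the samples in any way. Let $J^B$ map $V_{\rm start}$ to $V_{\rm end}$ in (4) with $b=0$.

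**Rounding.** Fix a precision $\tau\le1$. An admissible $B$ differs from $A$ by more than $\tau$ on at most $pD$ steps, where $p=r^2/\tau^2$. On these steps let $B'_\mu$ be a nearest point to $B_\mu$ in a fixed $\tau$-net of $\{|B|\le L\}$. Elsewhere let $B'_\mu=A_\mu$. Then

$$|B'_\mu-B_\mu|\le\tau,\qquad|B'_\mu-A_\mu|\le2|B_\mu-A_\mu|.$$

We call the exceptional steps and their values a *pattern*. For $p\le T$ there are at most $e^{D\mathsf s(p,\tau)}$ patterns, where

$$\mathsf s(p,\tau)=p\log(eT/p)+pK^2\log(3L/\tau).\tag{6}$$

Lemma 2 gives $\|J^B-J^{B'}\|_{\rm op}\le C_T\tau$.

**Lemma 4.** *If $\lambda<0$, or in the chaotic case, there are an arbitrarily large integer $T$ and constants $r,\beta>0$ such that the following holds whenever $|\Omega(\hat W)-\Omega_\infty|\le r$.*

*(a) W.o.p., $\|J^B\|_{\rm op}\le\beta$ for all admissible $B$. If $\lambda<0$, then $\beta\le1/2$.*

*(b) In the chaotic case there are also constants $\gamma>0$, $\theta\in(0,1)$ and $\alpha$, with*

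$$2\le\alpha<\beta<\alpha^2.$$

*Let $\mathcal C$ be a set of unit-norm matrices $V\perp\hat W$, fixed before the block and covered by $e^{\gamma D}$ balls of radius $\theta$. Then w.o.p. the $D\times K$ matrix $J^BV$ has smallest singular value at least $\alpha$, for all $V\in\mathcal C$ and all admissible $B$.*

*Proof.* Choose $\Lambda<\Lambda_1<\Lambda_2$. Take $\Lambda_2<0$ if $\lambda<0$. In the chaotic case, take $\Lambda_2<2\lambda_1$ for some $\lambda_1<\lambda$. Set $\beta=e^{\Lambda_2T}$ and $\alpha=e^{\lambda_1T}$.

(a) Choose an integer $T_1$ over which the ODE multiplies $|V|$ by at most $\frac12e^{\Lambda_1T_1}$. Fix $V$ and a pattern of at most $p_1D$ steps. Call a stretch of $T_1D$ steps *bad* if it starts within $r_1$ of $\Omega_\infty$ and multiplies $|V|$ by more than $e^{\Lambda_1T_1}$. By Lemma 1 and continuity, for suitable $p_1,r_1,c_1>0$ each stretch is bad with conditional probability at most $e^{-c_1D}$.

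Fix an integer $j$ with $c_1j>K\log5+2$, and let $T=mT_1$. The probability of at least $j$ bad stretches is at most $m^je^{-c_1jD}$. This allows a union bound over $e^D$ patterns and a $1/2$-net of $5^{KD}$ unit matrices.

For small $r$, w.o.p. all stretches start within $r_1$ of $\Omega_\infty$. Bounding the bad ones by Lemma 2 gives $\|J^{B'}\|_{\rm op}\le2C^je^{\Lambda_1T}$, with $C$ independent of $m$. Take $m$ so large that this is at most $\beta/2$. Then take $\tau$ with $C_T\tau\le\beta/2$. Finally take $r$ so small that $p\le p_1$ and $\mathsf s(p,\tau)\le1$.

(b) For large $T$, Lemma 3 gives $S(T)\succeq9\alpha^2I$. Fix a unit $V\perp\hat W$ and a sufficiently sparse pattern. By Lemma 1, for small $r$ the smallest singular value of $J^{B'}V$ is at least $2\alpha$, except with probability $e^{-c_2D}$.

Take $\gamma=c_2/3$ and $\theta=\alpha/(4\beta)$. Choose $\tau$ with $C_T\tau\le\alpha/2$, and decrease $r$ until $\mathsf s(p,\tau)\le c_2/3$. Take a union bound over the patterns and a $2\theta$-net inside $\mathcal C$. The net and the rounding each cost at most $\alpha/2$. ∎

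### B.3 Proof of Result 2

By Result 1 the clean run stays within $r$ of $\Omega_\infty$, so Lemma 4(a) holds w.o.p. in every block. Work on this event and that of Lemma 2, and take any action sequence of strength $\varepsilon$.

Let $d_n=|W-W^{\rm clean}|$ at the start of block $n$. The difference solves (4) with $\|b\|\le L\sqrt T\varepsilon$ and

$$\|B-A\|\le L\|\zeta\|\le C(d_n+\varepsilon).$$

While $d_n+\varepsilon$ is small, $B$ is admissible and $d_{n+1}\le d_n/2+C\varepsilon$. Since $d_0=0$, induction gives $d_n\le2C\varepsilon$. Lemma 2 extends the bound to all steps. ∎

## C The attack in the chaotic phase

### C.1 A linear value function

Define the nonzero linear functional $U=-\nabla\mathcal E(\Omega_\infty)\circ H^{-1}$. Then

$$\mathcal E(\Omega)-\mathcal E(\Omega_\infty)+U(f(\Omega))=O(|\Omega-\Omega_\infty|^2).\tag{7}$$

Write $U(R,Q)=\langle U_R,R\rangle+\langle U_Q,Q\rangle$ with $U_Q$ symmetric. Put

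$$\Psi_\mu(h)=F_\mu^{\mathrm T}U_Ru_\mu+2F_\mu^{\mathrm T}U_Qh+F_\mu^{\mathrm T}U_QF_\mu,\qquad\psi_\mu=\nabla_h\Psi_\mu .$$

Over $O(D)$ steps with clean labels, $U(\Omega)$ increases by $D^{-1}\sum\Psi_\mu(h_\mu)+o(1)$. This holds even if the initial weights depend on future samples, because $F$ is bounded and $|x_\mu|^2/D\to1$.

For every noise value, $\psi$ is not identically zero in $(h,u)$. Otherwise $\Psi$ would not depend on $h$. Since $g'$ is positive and integrable, $t_ig'(t_i)\to0$ along some $t_i\to\infty$. Taking $h=t_i(1,\dots,1)$ would give $\Psi\equiv0$. Dividing by $\eta(y-\phi)$, which is nonzero on a dense set, gives

$$\nabla\phi^{\mathrm T}U_Ru+2\nabla\phi^{\mathrm T}U_Qh+\eta(y-\phi)\nabla\phi^{\mathrm T}U_Q\nabla\phi\equiv0 .$$

As $y$ is bounded and nonconstant in $u$, this forces $U_R^{\mathrm T}\nabla\phi=0$ and $\nabla\phi^{\mathrm T}U_Q\nabla\phi=0$. The range of $\nabla\phi$ contains an open set, so $U=0$, a contradiction.

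By nondegeneracy and $\phi^*\ne\phi^{\mathrm t}$, there is therefore $c_0>0$ such that, for all $\Omega$ near $\Omega_\infty$,

$$\mathbb E|\psi|^2\ge c_0,\qquad\mathbb P(|G|\ge2c_0)\ge4c_0.\tag{8}$$

### C.2 The algorithm

Take the constants of Lemma 4, with $T$ so large that (2) halves small distances in one block. Fix $\rho\in(\beta/\alpha,\alpha)$. We choose a small $\kappa$, and then a small $\Delta$, both independent of $\varepsilon$. Let $\ell$ be the least positive integer with

$$(\rho/\alpha)^\ell\le\varepsilon.\tag{9}$$

Constants $c,C,C_1,C_2$ do not depend on $\kappa,\Delta,\varepsilon$. Constants in $O(\cdot)$ may depend on $\kappa$, but not on $\Delta$ or $\varepsilon$.

Let $I_j$ be block $j$. Its *head* and *tail* are its first and last $\kappa D$ steps. Write $V[j]$ for the value of a sequence at the start of $I_j$.

The attacker builds a plan of actions in stages, starting from zero. Let $W^{(n)}$ be the trajectory under the plan before stage $n$, with pre-activations $h^{(n)}$ and coefficients $A^{(n)}_\mu=A_\mu(h_\mu^{(n)})$. Put $\hat W_n=W^{(n)}[n]$. Stages $n\le\ell$ do nothing.

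> **Stage $n>\ell$.** Set $j_0=n-\ell$.
>
> 1. Call a step in the tail of $I_{j_0-1}$ *usable* if $|G_\mu(h^{(n)}_\mu)|\ge c_0$. For $a$ supported on usable steps, let $V(a)$ solve (4) from zero with $B=A^{(n)}$ and $b_\mu=a_\mu G_\mu(h_\mu^{(n)})$.
> 2. Let $\mathcal A_n$ be the space of such $a$ with $V(a)[j]\perp\hat W_j$ for all $j_0\le j\le n$. Let $\mathcal V_n=\{V(a)[n]:a\in\mathcal A_n\}$.
> 3. On the head of $I_n$, compute $\hat h_\mu=\hat W_n^{\mathrm T}x_\mu$ and $Z_n=D^{-1}\sum x_\mu\psi_\mu(\hat h_\mu)^{\mathrm T}$.
> 4. Find $a\in\mathcal A_n$ with $V(a)[n]=(\Delta/\kappa)\operatorname{Proj}_{\mathcal V_n}Z_n$. Clip its entries to $[-\varepsilon,\varepsilon]$ and add them to the plan.

Each action is set at one stage only. The lookahead is at most $(\ell+1)TD$, and the computation consists of simulation and linear algebra.

The plan before stage $n$ depends only on the blocks before $I_n$. Thus $W^{(n)}$ is a reference run on $I_n$ in the sense of Appendix B. Admissibility on $I_n$ always refers to this run.

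We prove by induction on the stage $m$ that w.o.p., for all $j\le m$,

$$\max_{I_j}|W^{(m+1)}-W^{(m)}|+\|h^{(m+1)}-h^{(m)}\|_{I_j}\le C_1\Delta\alpha^{j-m},\qquad|\Omega(\hat W_{m+1})-\Omega_\infty|\le C_2\Delta.\tag{10}$$

For $m\le\ell$ this follows from Result 1. Assume it for all $m<n$. Summing over stages gives

$$\|h^{(n')}-h^{(j)}\|_{I_i}\le2C_1\Delta\alpha^{i-j}\qquad(i\le j\le n'\le n).\tag{11}$$

For small $\Delta$, Lemma 4(a) applies on each block up to $I_n$. On $I_i$, any coefficients bounded by $L$ and within $O(\Delta)$ of some $A^{(j)}$, $i\le j\le n$, are admissible.

### C.3 A large expanding subspace

The coefficients $A^{(n)}$ on an early block depend on later samples. To apply Lemma 4(b), we enclose all directions that can occur in a small set determined by the past.

Let $\mathcal C_j$ consist of the unit matrices $V[j]\perp\hat W_j$ obtained from (4) with $b=0$, started at some block $i_0\ge1$ with $j-\ell\le i_0\le j$, under these conditions:

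- the columns of $V[i_0]$ lie in the span of the inputs in the tail of $I_{i_0-1}$;
- $|V[i]|\le\alpha^{i-j}$ for $i_0\le i\le j$;
- $|B_\mu|\le L$ and $\|B-A^{(j)}\|_{I_i}\le2LC_1\Delta\alpha^{i-j}$ for $i_0\le i<j$.

This set depends only on samples before $I_j$. We claim that $e^{\gamma D}$ balls of radius $\theta$ cover it.

On $I_{j-k}$, round $B$ relative to $A^{(j)}$ with precision $\tau_k=\tau_0\rho^{-k}$. The rounded coefficients $B'$ are admissible. Let $V'$ solve (4) with $B'$ from the same initial matrix. Then $V-V'$ solves (4) with coefficients $B'$ and forcing $(B-B')\zeta$. Lemmas 2 and 4(a) give

$$|V[j]-V'[j]|\le C\sum_{k\ge1}\beta^{k}\tau_k\alpha^{-k}\le\theta/2$$

for a small constant $\tau_0$, because $\beta<\alpha\rho$.

For fixed $i_0$ and fixed patterns, $V'[j]$ lies in a subspace of dimension at most $K\kappa D$. The covering number is therefore at most

$$(\ell+1)\,(9/\theta)^{K\kappa D}\exp\Big(D\sum_{k\ge1}\mathsf s(p_k,\tau_k)\Big),\qquad p_k=\Big(\frac{2LC_1\Delta}{\tau_0}\Big)^2\Big(\frac\rho\alpha\Big)^{2k}.$$

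Since $\rho<\alpha$, the series converges and tends to zero with $\Delta$. This proves the claim for small $\kappa$ and $\Delta$, chosen independently of $\ell$. So Lemma 4(b) holds w.o.p. for $\mathcal C_j$ on $I_j$.

Now let $a\in\mathcal A_n$ be nonzero and $V=V(a)$. On the tail where $a$ acts, (5) gives $\zeta=\Gamma c$ and $b=c-B\Gamma c$. Hence

$$c_0\|a\|\le\|b\|\le2\|c\|\le4|V[j_0]|.$$

By (11) and induction on $j=j_0,\dots,n-1$, we have $V[j]/|V[j]|\in\mathcal C_j$ and therefore $|V[j+1]|\ge\alpha|V[j]|$. It follows that

$$|V[j]|\le\alpha^{j-n}|V[n]|,\qquad\|a\|\le C\alpha^{-\ell}|V[n]|,\qquad\sigma_{\min}(V[n])\ge\tfrac\alpha\beta|V[n]|.\tag{12}$$

In particular, $a\mapsto V(a)[n]$ is injective on $\mathcal A_n$.

By (8) and Azuma's inequality, the reference run on $I_{j_0-1}$ has w.o.p. at least $3c_0\kappa D$ tail steps with $|G|\ge2c_0$. By (11), at most $C\Delta^2D$ of these fail to be usable. Step 2 imposes only $O(\ell)$ linear constraints. Thus

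$$c_0\kappa D\le\dim\mathcal V_n\le\kappa D.\tag{13}$$

### C.4 The nonlinear remainder

Condition on the blocks before $I_n$, and on $(u_\mu,\hat h_\mu,\xi_\mu)$ in its head. By (8), w.o.p. $\sum|\psi_\mu(\hat h_\mu)|^2$ lies between $c\kappa D$ and $C\kappa D$.

Every $V\in\mathcal V_n$ satisfies $V\perp\hat W_n$. So $\operatorname{Proj}_{\mathcal V_n}Z_n$ is conditionally a centered Gaussian, with

$$\operatorname{Var}\langle Z_n,V\rangle=D^{-2}\sum|V\psi_\mu(\hat h_\mu)|^2 .$$

By the last bound in (12), its covariance on $\mathcal V_n$ lies between $c\kappa/D$ and $C\kappa/D$. From now on, $a$ is the vector of Step 4 before clipping, and $V=V(a)$. By (13), w.o.p.

$$c\Delta\le|V[n]|\le C\Delta,\qquad\langle Z_n,V[n]\rangle=\frac\kappa\Delta|V[n]|^2\ge c\kappa\Delta.\tag{14}$$

Under the conditioning, $a$ and all earlier $V_\mu$ are fixed linear functions of $V[n]$. By (12) and Lemma 2, the Gaussian vector $(\zeta_\mu)_{\mu\in I_j}$ has covariance at most $O(\Delta^2)\alpha^{2(j-n)}I$, for $j_0-1\le j<n$. Likewise $a$ has covariance at most $O(\Delta^2)\alpha^{-2\ell}I$. Gaussian concentration of the $\ell^4$ norm gives, w.o.p.,

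$$\big\||\zeta|^2\big\|_{I_j}=O(\Delta^2)\alpha^{2(j-n)},\qquad\|a^2\|=O(\Delta^2)\alpha^{-2\ell}.\tag{15}$$

Also, up to the start of $I_n$, the overlaps $V_\mu^{\mathrm T}(\Theta,W_\mu^{(n)})$ are centered Gaussian with variance $O(1/D)$. W.o.p. they are all at most $D^{-1/3}$.

Put $E=W^{(n+1)}-W^{(n)}-V$, $e_\mu=E_\mu^{\mathrm T}x_\mu$ and $h=h^{(n)}$. Taylor's formula gives

$$F(h+\zeta+e)-F(h)-A(h)\zeta=Be+O(|\zeta|^2),\qquad B=\int_0^1A(h+\zeta+se)\,ds .$$

On the tail where the clipped actions $\bar a$ act, the update of $E$ also contains $\bar aG(h+\zeta+e)-aG(h)$. Since $|\bar a|\le\min(1,|a|)$ and $|\bar a-a|\le a^2/\varepsilon$, this adds a coefficient of size at most $L$ and a forcing $O(|\zeta|^2+a^2/\varepsilon)$. Lemma 2, (9) and (15) give

$$|E[j_0]|=O(\Delta^2)(\alpha\rho)^{-\ell}.$$

Consider a later block $I_j$, $j<n$. If $|E[j]|=O(\Delta^2)$, then Lemma 2 gives $\|e\|_{I_j}=O(\Delta^2)$. So $B$ is admissible, and Lemma 4(a) yields

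$$|E[j+1]|\le\beta|E[j]|+O(\Delta^2)\alpha^{2(j-n)}.$$

Because $\beta<\alpha\rho<\alpha^2$, induction gives

$$|E[j]|=O(\Delta^2)(\alpha\rho)^{j-n}\qquad(j_0\le j\le n),\tag{16}$$

with a constant independent of $\ell$.

For small $\Delta$, (12), (14), (16) and Lemma 2 give the first part of (10) for $m=n$. The resulting constant $C_1$ does not depend on the constants in the induction hypothesis. Lemma 1, applied to the reference run, then gives

$$|\Omega(\hat W_{n+1})-\Omega_\infty|\le\tfrac12C_2\Delta+CC_1\Delta .$$

This proves the second part if $C_2\ge2CC_1$, and completes the induction.

The overlap bound and (16) also show that the earlier order parameters change only at second order. On $I_j$ with $j<n$, endpoints included,

$$|\Omega(W_\mu^{(n+1)})-\Omega(W_\mu^{(n)})|\le O(\Delta^2)\alpha^{j-n}+o(1).\tag{17}$$

### C.5 The gain

Define the *surplus* of a trajectory on an interval by

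$$\mathcal S=\frac1D\sum_\mu\big(\mathcal E(\Omega_\mu)-\mathcal E(\Omega_\infty)\big)+U(\Omega_{\rm end})-U(\Omega_{\rm start}).$$

By (7) and Lemma 1, a clean run on fresh samples that starts within $C\Delta$ of $\Omega_\infty$ has surplus $O(\Delta^2)$. This applies to $W^{(n)}$ on the head of $I_n$. It also applies to $W^{(n+1)}$ on the rest of $I_n$, since stage $n$ reads only the head. It remains to compare the two trajectories on the head.

Let $\vartheta$ bound $\|\Gamma\|_{\rm op}$ there. It can be made arbitrarily small by decreasing $\kappa$. The columns of all matrices in $\mathcal V_n$ span at most $K\kappa D$ dimensions, independently of the head. On this span $X$ has operator norm at most $C\sqrt{\kappa D}$ w.o.p., so $\|XV[n]\|\le C\sqrt\kappa\Delta$. With $\delta h=h^{(n+1)}-h^{(n)}$, (5) and (16) give

$$\|\delta h\|\le C\sqrt\kappa\Delta,\qquad\|\delta h-XV[n]\|\le C\vartheta\sqrt\kappa\Delta+O(\Delta^2),\qquad\|h^{(n)}-\hat h\|\le L\vartheta\sqrt\kappa .$$

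Let $\bar\psi_\mu$ be the average of $\psi_\mu$ between $h^{(n)}_\mu$ and $h_\mu^{(n+1)}$. Put $d_\mu=|h_\mu^{(n)}-\hat h_\mu|+|\delta h_\mu|$. From $\psi=A(U_Ru+2U_Qh+2U_QF)+2U_QF$ we get

$$|\bar\psi_\mu-\psi_\mu(\hat h_\mu)|\le C(1+|u_\mu|+|\hat h_\mu|)\min(1,d_\mu)+Cd_\mu .$$

The empirical fourth moments of $u$ and $\hat h$ on the head are bounded w.o.p. Cauchy–Schwarz therefore gives $\|\bar\psi-\psi(\hat h)\|\le C\sqrt{\kappa(\vartheta+\Delta)}$. Up to $o(1)$, the increments of $U$ along the two trajectories differ by

$$\frac1D\sum\bar\psi_\mu\cdot\delta h_\mu\ \ge\ \langle Z_n,V[n]\rangle-C\kappa\Delta\sqrt{\vartheta+\Delta}-O(\Delta^2).$$

During the head, $W^{(n)}$ moves by at most $C\sqrt\kappa$, and $W^{(n+1)}-W^{(n)}$ moves by at most $C\sqrt\kappa\Delta$. Since $V[n]\perp\hat W_n$, their order parameters differ by at most $C\sqrt\kappa\Delta+O(\Delta^2)$. The sums of $\mathcal E$ in the two surpluses thus differ by at most $C\kappa^{3/2}\Delta+O(\Delta^2)$.

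By (14), the surplus of $W^{(n+1)}$ on $I_n$ is at least

$$\kappa\Delta\big(c-C\sqrt{\vartheta+\Delta}-C\sqrt\kappa\big)-O(\Delta^2).$$

At most $\ell+1$ later stages affect $I_n$. By (17), together they change this surplus by $O(\Delta^2)+o(1)$.

Choose $\kappa$ and then $\Delta$ small. The final trajectory has surplus at least $c\kappa\Delta/2$ on every block $n>\ell$. Sum over blocks. The terms in $U$ telescope, and $\Omega$ stays bounded by (10). Since $N/D\to\infty$,

$$\frac1N\sum_{\mu<N}\mathcal E(\Omega_\mu)-\mathcal E(\Omega_\infty)\ge\frac{c\kappa\Delta}{4T}.$$

The right side does not depend on $\varepsilon$. This proves Result 3. ∎

## D The erf perceptron

Write $g=g_0$. For centered Gaussians with covariance $(C_{ij})$ we use the standard integrals [7, 8]

$$\mathbb E[g(z_1)g(z_2)]=\frac2\pi\arcsin\frac{C_{12}}{\sqrt{(1+C_{11})(1+C_{22})}},$$

$$\mathbb E[g'(z_1)z_2g(z_3)]=\frac2\pi\,\frac{C_{23}(1+C_{11})-C_{12}C_{13}}{(1+C_{11})\sqrt{(1+C_{11})(1+C_{33})-C_{13}^2}} .$$

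### D.1 Fixed points

Put $q=Q-R^2$ and $p=1+q$. Then

$$\dot R=\frac{2\eta}{\pi(1+Q)}\Big[\frac{p}{\sqrt{2+2Q-R^2}}-\frac R{\sqrt{1+2Q}}\Big],\qquad\dot q=2q\,\mathbb EA+\mathbb EF^2 .$$

Solving $\dot R=0$ gives $R=\sqrt{p(2p-1)}$ and $Q=2p^2-1$. On this curve,

$$\mathbb EA=-\frac{2\eta}{\pi p\sqrt{4p^2-1}},\qquad\mathbb E[g'(h)^2\,\cdot\,]=\frac2{\pi\sqrt{4p^2-1}}\,\tilde{\mathbb E}[\,\cdot\,].$$

Under $\tilde{\mathbb E}$, the pair $(h,u)$ is centered Gaussian with

$$(\operatorname{Var}h,\ \operatorname{Cov}(h,u),\ \operatorname{Var}u)=\frac{(2p^2-1,\ R,\ 2p-1)}{4p^2-1}.$$

Thus $\tilde{\mathbb E}(g(u)-g(h))^2=2b/\pi$, where $b=\arcsin s_1+\arcsin s_2-2\arcsin s_3$ and

$$s_1=\frac{2p^2-1}{6p^2-2},\qquad s_2=\frac1{2p+2},\qquad s_3=\sqrt{\frac{p}{(2p+2)(6p^2-2)}} .$$

With noise variance $\sigma^2$, on the curve and for $q>0$,

$$\dot q=\frac{4\eta q}{\pi p\sqrt{4p^2-1}}\Big(\frac\eta{\eta_\sigma(p)}-1\Big),\qquad\frac1{\eta_\sigma(p)}=\frac pq\Big(\frac b\pi+\frac{\sigma^2}2\Big).\tag{18}$$

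Expanding gives $b=\sqrt{3/5}\,(q-\frac{13}6q^2)+O(q^3)$, hence $\eta_0(p)=\eta_c(1+\frac76q+O(q^2))$. Also $\eta_0(p)\to\eta_d$ as $p\to\infty$. This proves the existence claim in (b). The only zero with $q=0$ is the teacher.

### D.2 The sign of the growth rate

Let $\sigma=0$. At the teacher, $A=-\eta g'(u)^2$, so

$$2\lambda=-\frac{4\eta}{\pi\sqrt3}+\frac{4\eta^2}{\pi^2\sqrt5}.$$

This is negative exactly when $\eta<\eta_c$.

At any other zero, $p>1$ and $A=-\eta g'(h)[g'(h)+h(g(u)-g(h))]$. Expand the square of the bracket and drop the nonnegative term $h^2(g(u)-g(h))^2$. This gives

$$\mathbb EA^2\ge\frac{4\eta^2m}{\pi^2\sqrt{4p^2-1}},\qquad m=\frac{\sqrt{4p^2-1}}{3p^2-1}\Big[\frac{p^2}{\sqrt{8p^2-3}}+\frac R{\sqrt{6p^2+3p-4}}\Big].$$

Since $\eta=\pi q/(pb)$, we have $\lambda>0$ whenever $qm>b$. From $R\ge p$ and $6p^2+3p-4\le8p^2-3$,

$$m\ge\frac{p(p+1)}{3p^2-1}\sqrt{\frac{4p^2-1}{8p^2-3}} .$$

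Next, $s_3\le s_2\le s_1$. The inequality between geometric and harmonic means gives $s_3\ge p/(4p^2+p-1)$. Hence

$$b\le\frac{s_1+s_2-2s_3}{\sqrt{1-s_1^2}}\le\frac{q\,(2p+1)(4p^3+7p^2-p-2)}{(p+1)(4p^2+p-1)\sqrt{(4p^2-1)(8p^2-3)}} .$$

Combining the two bounds,

$$\frac{qm}b\ge\frac{p(p+1)^2(2p-1)(4p^2+p-1)}{(3p^2-1)(4p^3+7p^2-p-2)} .$$

The numerator minus the denominator is $2(p-1)(4p^5+5p^4-5p^3-5p^2+p+1)$. The last factor equals one at $p=1$ and increases for $p\ge1$. So $\lambda>0$.

### D.3 Stability

In the coordinates $(R,q)$, the noise-free Jacobian at the teacher is triangular. Its diagonal entries are $-\eta\mathbb E[u^2g'(u)^2]$ and $2\lambda$. This proves (a).

Choose $p_1>1$ close to one, and set $\eta_1=\eta_0(p_1)$. By continuity, the trace of the Jacobian and $\partial_R\dot R$ are negative on the curve $\dot R=0$ for $p\le p_1$, $0<\eta\le\eta_1$ and small $\sigma$. By (18) and the expansion of $\eta_0$, we also have $\eta_\sigma'(p)>0$ on $(1,p_1]$.

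At a zero of $f$, the determinant equals $\partial_R\dot R$ times the derivative of $\dot q$ along this curve. Both factors are negative, so these zeros are stable. This completes (b).

For small $\sigma>0$, the map $\eta_\sigma$ has an analytic inverse on $(0,\eta_\sigma(p_1)]$. For small $\eta$, $2\lambda=2\mathbb EA+O(\eta^2)<0$. At $p_1$, $\lambda>0$ by continuity in $\sigma$. This proves (c). ∎

## E Inversion by exponentially small perturbations

Write $g=g_\omega$. We choose $\eta$ and $\varepsilon_0$ first, then constants $r_0$ and $m$, and finally $\omega$. Constants $C$ do not depend on $\omega$. Note that $|F|,|G|\le C\eta$ and $|y-g(h)|,|y^*-y|\ge13$.

### E.1 Drift estimates and online attacks

For $z\in\{w^{\mathrm t},0,-w^{\mathrm t}\}$ and $|w|\le4$, the increments of $|w-z|^2$ are $1/D$ times conditionally sub-exponential variables. By Bernstein's inequality, w.o.p. their martingale part over any $n$ consecutive steps is at most $D^{-1/3}(1+n/D)$. Consequently, if the drift is at most $-c/D$ throughout a fixed band of values, the process never crosses that band upwards, and it leaves the band within $O(D)$ steps. The symmetric statement holds for positive drift.

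For $z=\pm w^{\mathrm t}$, define

$$\varphi_z(w)=\mathbb E\big[(g_0(h)-g_0(z\cdot x))(h-z\cdot x)\,g_0'(h)\big].$$

This is a continuous function of the order parameters, and it is positive for $w\ne z$. So $\varphi_z\ge\varphi_0>0$ when $\delta/2\le|w-z|\le3$.

Since $g'\ge g_0'/2$, the drift of $|w-w^{\mathrm t}|^2$ under an online attack is at most

$$\frac\eta D\Big(-\tfrac12\varphi_{w^{\mathrm t}}(w)+C\eta+C\varepsilon_0\Big).$$

For small $\eta$ and $\varepsilon_0$, this proves Result 5(a).

With zero action and $|w|\le1$, the drift of $|w|^2$ is at least $(c\eta^2-C\eta|w|)/D$. This holds for any conditional law of $\xi=\pm16$ given $x$. Choose $r_0<1/4$ so that this bound is positive for $|w|\le2r_0$.

### E.2 A distribution over attacks

Let $\pi_0$ be uniform on $[-e^{-D},e^{-D}]^D$. Let $w_\mu(a)$ be the trajectory whose first $D$ actions are $a$ and whose later actions vanish. Call $a$ *alive* at step $\mu$ if $|w_\nu(a)|\ge r_0$ and $|w_\nu(a)+w^{\mathrm t}|\le3$ for all $\nu\le\mu$.

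With $\mu_0=\lfloor D^3/2\rfloor$, define

$$\chi_\mu(a)=\mathbf 1\{\mu\ge\mu_0,\ a\text{ alive at }\mu\}\cos(\omega h_\mu(a)),\qquad\bar\chi_\mu=\int\chi_\mu\,d\pi_\mu,$$

$$k_\mu(a)=1-\frac{\xi_\mu}{32}\,g_0(u_\mu)\big(\chi_\mu(a)-\bar\chi_\mu\big),\qquad\pi_{\mu+1}=k_\mu\pi_\mu .$$

We have $0\le k_\mu\le2$ and $\int k_\mu\,d\pi_\mu=1$. So each $\pi_\mu$ is a probability measure. The attacker reads the stream and draws $a$ from $\pi_N$.

The joint law of $a$ and the stream has density $\prod_{\mu<N}k_\mu$ with respect to the product of $\pi_0$ and the clean law. Each $k_\mu$ also averages to one over $\xi_\mu$. The same joint law therefore has a second description: first draw $a\sim\pi_0$, then draw each sample with conditional density $k_\mu(a)$. In this description $x_\mu$ is a fresh Gaussian, and

$$\mathbb E[\xi_\mu\mid a,\text{past},x_\mu]=-8g_0(u_\mu)(\chi_\mu-\bar\chi_\mu).\tag{19}$$

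The stream alone has exactly the clean law. Conditionally on the attack, its noise is biased.

### E.3 The distribution stays spread out

We show that $\bar\chi_\mu$ is small. This concerns the stream alone, so we work under the clean law. Define

$$\mathcal I_\mu=\iint_{\text{both alive}}\Big(\frac m{\omega|w_\mu(a)-w_\mu(a')|}\Big)^{D/4}\pi_\mu(da)\,\pi_\mu(da').$$

Take $\mu\ge D$ and two alive weights $w\ne w'$. Let $v=w-w'$, let $v^+$ be their difference after one step, and put $Y=(|v|/|v^+|)^{D/4}$.

Since $v^+-v$ is parallel to $x$, we have $|v^+|^2\ge|v|^2(1-\mathsf b)$, where $\mathsf b\sim\mathrm{Beta}(\frac12,\frac{D-1}2)$ is the squared cosine between $v$ and $x$. In terms of the beta function,

$$\mathbb EY^2\le\frac{\mathrm B(\frac12,\frac{D-2}4)}{\mathrm B(\frac12,\frac{D-1}2)}\longrightarrow\sqrt2.$$

So $\mathbb EY^2\le2$ for large $D$.

Now suppose $\omega|v|\le m$. With $z=v\cdot x/|v|$ and $\varrho=(F(h)-F(h'))/|v|$,

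$$\frac{|v^+|^2}{|v|^2}=1+\frac{2z\varrho+\varrho^2|x|^2/D}D .$$

The function $(y-g(h))g_0'(h)$ is Lipschitz uniformly in $\omega$. The formula for a difference of cosines gives

$$|\varrho|\ge13\eta\omega\;g_0'(h)\;\frac{|\sin(\omega|v|z/2)|}{\omega|v|}\;\Big|\sin\frac{\omega(h+h')}2\Big|-C\eta|z| .$$

Each of the three random factors is bounded away from zero in probability, uniformly over such pairs. This uses, respectively, $|w|\le4$, $\omega|v|\le m$, and $\omega|w+w'|\ge2\omega r_0-m\ge1$. Hence $Y\to0$ in probability as $\omega\to\infty$, uniformly in the pair and in large $D$. Its second moment is bounded, so $\mathbb EY\le1/8$ for large $\omega$.

Pairs with $\omega|v|>m$ have integrand at most one in $\mathcal I_\mu$. Using $k_\mu(a)k_\mu(a')\le4$, we obtain

$$\mathbb E[\mathcal I_{\mu+1}\mid\text{past}]\le\tfrac12\mathcal I_\mu+6\qquad(\mu\ge D).\tag{20}$$

To bound $\mathcal I_D$, write $w_D=w^{\mathrm t}+D^{-1}X^{\mathrm T}c$. Here $X$ contains the first $D$ inputs, and $c_\mu=F_\mu(h_\mu)+a_\mu G_\mu(h_\mu)$.

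W.o.p. $\|X\|_{\rm op}\le3\sqrt D$. Then, for all $a$ and $\mu<D$, we have $|w_\mu|\le C$, $|h_\mu|\le C\sqrt D$ and $|G_\mu|\ge e^{-CD}$. Given the stream, $h_\mu$ depends only on earlier actions. So under $\pi_D=\pi_0$, the vector $c$ has density at most $e^{CD^2}$.

Also $|\det X|^2$ is a product of $\chi^2$ variables with $1,\dots,D$ degrees of freedom, so $|\det X|\ge e^{-D^2}$ w.o.p. Thus $w_D$ has density at most $e^{CD^2}$. The integral of the kernel in $\mathcal I_D$ over the ball of radius $m/\omega\le1$ is $4/3$ times the volume of that ball. Hence $\mathcal I_D\le e^{CD^2}$.

By (20) and Markov's inequality, w.o.p. $\mathcal I_\mu\le2^{D/8}$ for all $\mu_0\le\mu\le N$. Alive pairs with $\omega|w-w'|\le m/2$ then have mass at most $2^{-D/8}$. Writing the cosine as the real part of $e^{i\omega h}$, we conclude that

$$\mathbb E_{x_\mu}\bar\chi_\mu^2\le\iint_{\text{both alive}}e^{-\omega^2|w-w'|^2/2}\,d\pi_\mu\,d\pi_\mu\le e^{-m^2/8}+2^{-D/8}.\tag{21}$$

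### E.4 The student learns the target

Use the second description of the joint law. Its stream marginal is clean, so (21) still holds w.o.p.

Before $\mu_0$, the stream is independent of $a$. By part (a), the student is then within $\delta$ of the teacher and is alive.

After $\mu_0$, while it is alive, (19) shows that the mean of $F$ given $x$ is

$$\eta g_0'(h)\big(1+\tfrac12\cos\omega h\big)\big[g(u)-g(h)-8g_0(u)(\cos\omega h-\bar\chi_\mu)\big].$$

Use $g=g_0+O(1/\omega)$ and $(1+\frac12\cos t)\cos t=\frac14+\cos t+\frac14\cos2t$. Apart from $O(\eta/\omega+\eta|\bar\chi_\mu|)$, the non-oscillating part is

$$\eta g_0'(h)\,[g_0(-u)-g_0(h)].$$

This is the update of an erf student trained on inverted labels. Gaussian integration by parts along $w/|w|$ shows that the oscillating terms contribute $O(\eta/(\omega r_0D))$ to the drift of $|w+w^{\mathrm t}|^2$. By (21), that drift is at most

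$$\frac\eta D\Big(-2\varphi_{-w^{\mathrm t}}(w)+C\eta+Ce^{-m^2/16}+\frac C{\omega r_0}+o(1)\Big).$$

Choose $\eta$ small, then $m$ large, then $\omega$ large. The drift is then at most $-\eta\varphi_0/D$ whenever $\delta/2\le|w+w^{\mathrm t}|\le3$.

By Sec. E.1, this drift and the repulsion from the origin keep the trajectory alive. It comes within $\delta/2$ of $-w^{\mathrm t}$ in $O(D)$ further steps, and stays within $\delta$ until step $N$. This proves Result 5(b). ∎
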